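# Momentum at Its Pole Accelerates Stabilizer Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

When Adam's stabilizer is annealed exponentially at a small fixed step, memory only renormalizes the schedule, and a memoryless run reaches the same classifier. That equivalence is derived away from the poles of the moment filters. We show that at the momentum pole, memory changes the complexity of margin maximization. On separable linear data, let the stabilizer of a smoothed Signum or Muon update shrink by exactly the momentum factor at each step. The normalized recurrence is then an undamped Hamiltonian integrator. With a calibrated constant step and constant momentum, the $\ell_\infty$ or spectral margin gap after $T$ updates is $\widetilde O(1/T)$, uniformly over datasets of a given size. The best published bounds known to us for Signum and Muon are $\widetilde O(T^{-1/2})$. The result holds for plain momentum and for exponential, logistic and softmax losses. For exponential loss with extrapolated momentum, Newton–Schulz Muon attains $\widetilde O(T^{-3/4})$ with no stabilizer, and a Polyak-type step attains $\widetilde O(1/T)$ with no calibration. Without memory, every exponential–polynomial schedule leaves a gap proportional to the step on an explicit dataset.

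## 1 Introduction

Sign-like optimizers maximize non-Euclidean margins on separable data, but their known guarantees are slow. With diminishing steps, the margin gap is $\widetilde O(T^{-1/3})$ for Adam (Zhang et al., 2024) and $\widetilde O(T^{-1/2})$ for sign descent, spectral descent, Signum and Muon (Fan et al., 2025). Momentum improves none of these bounds. Anonymous (2027) gives a precise sense in which memory is redundant: under stabilizer annealing at sufficiently small fixed steps, a change of Adam's memory can be undone by retuning the schedule.

That classification does not say how large the step may be, or how many updates a good classifier costs. Can memory achieve something that retuning the stabilizer cannot?

The renormalization indicates where to look. If the stabilizer shrinks by $e^{-\vartheta}$ per update, a momentum coefficient $\beta$ acts as $\rho=\beta e^{\vartheta}$, and the filter response has a pole at $\rho=1$. The classification assumes $\rho<1$. We set $\rho=1$, so that a constant coefficient $\beta<1$ produces no friction in normalized coordinates.

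**From equivalence to acceleration.** When $\beta_1\le\beta_2$, Adam meets its second-moment pole first. We therefore normalize by the momentum itself, as Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024) do. At the pole, the normalized loss and the dual margin objective exchange a nearly conserved energy. This keeps the loss on schedule even at the maximal margin rate.

**Summary of rates.** For exponential loss with $n$ rows, zero initialization and $K\times d$ parameters, the upper bounds are as follows.

| Update | Step and stabilizer | Margin gap |
|---|---|---|
| Plain momentum (Theorem 1) | Pole schedule | $O(K\log T\log(2n)/T)$ |
| Nesterov momentum (Theorem 2) | Pole schedule | $O(\sqrt K\log(2n)/T)$ |
| Newton–Schulz Muon (Theorem 3) | Constant step, no stabilizer | $\widetilde O(T^{-3/4})$ |
| Extrapolated momentum (Theorem 4) | Set from observed losses | $\widetilde O(\sqrt K/T)$ |

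Theorem 5 shows that memoryless annealing cannot reproduce these rates.

## 2 Related Work

**Annealing and memory.** Wang et al. (2026) introduce exponential annealing for memoryless smoothed-sign descent. Below the maximal margin rate, they prove convergence to a Burg-barrier minimizer at rate $O(S_t^{-1/2})$ in the cumulative step $S_t$. Anonymous (2027) retains both Adam filters at a fixed step and identifies the factors $\rho_\ell=\beta_\ell e^{\ell\vartheta}$. Our normalization comes from these two works, neither of which treats the pole or the maximal rate. Gronich and Vardi (2026) find a loss rate for Adam governed by its second-moment parameter.

**Fast margin maximization.** Ji et al. (2021) accelerate Euclidean margin maximization, and Wang et al. (2023) extend this to norms with strongly convex squares. Their methods use loss-normalized gradients and time-varying momentum. Dedicated game solvers already reach $O(1/T)$ on our margin problems (Nesterov, 2005; Nemirovski, 2004). Our contribution is that a constant-momentum optimizer run on the raw loss does so too. The one-step estimate behind Theorems 2–4 is the standard argument for optimistic and primal–dual methods (Rakhlin and Sridharan, 2013; Chambolle and Pock, 2016). Ahn et al. (2024) read momentum as discounted dual averaging, and Schaipp et al. (2024) combine it with Polyak steps.

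**Hamiltonian methods.** Hamiltonian descriptions of nonlinear momentum appear in Maddison et al. (2018) and Chen et al. (2024). Plain momentum at the pole is a form of alternating mirror descent. For that method, Wibisono et al. (2022) prove $O(T^{-2/3})$, and Katona et al. (2024) prove $O(T^{-4/5})$ and conjecture a nearly $1/T$ rate. Long-time energy conservation for analytic symplectic maps is classical (Benettin and Giorgilli, 1994; Hairer et al., 2006). We prove the explicit version needed here using the idea of interpolating the orbit (Skeel and Hardy, 2001; Gelfreich and Vieiro, 2018).

## 3 Problem Setup

Parameters $w$ and signed rows $z_i$ are $K\times d$ matrices with $K\le d$. Write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. Assume $\|z_i\|_F\le1$, and put

$$\gamma=\max_{\|u\|\le1}\min_i\langle z_i,u\rangle>0,\qquad \operatorname{gap}(w)=\gamma-\frac{(\min_i\langle z_i,w\rangle)_+}{\|w\|},$$

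with $\operatorname{gap}(0)=\gamma$. Vectors in $\mathbb R^d$ are included as diagonal matrices with $K=d$. Then $\gamma$ is the $\ell_\infty$ margin and all responses below act coordinatewise.

The loss $L$ is one of

$$L_{\exp}(w)=\frac1n\sum_{i=1}^n e^{-\langle z_i,w\rangle},\qquad L_{\log}(w)=\frac1n\sum_{j=1}^n\log\Big(1+\sum_{i\in I_j}e^{-\langle z_i,w\rangle}\Big),$$

where the sets $I_j$ partition the rows. Singletons give logistic loss, and the rows $(e_y-e_k)x^\top$ of each example give softmax cross-entropy.

A *response* is an odd, nondecreasing, 1-Lipschitz function $f:\mathbb R\to[-1,1]$. Let $\phi$ apply $f$ to singular values. The *root* response is $y/\sqrt{1+y^2}$. The *Burg* response $y/(1+|y|)$ is the one used by Wang et al. (2026). With $g_t=\nabla L(w_t)$ and $m_{-1}=0$, the update is

$$m_t=\beta m_{t-1}+g_t,\qquad w_{t+1}=w_t-\eta\,\phi\Big(\frac{m_t+cg_t}{\epsilon_t}\Big). \tag{1}$$

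Plain momentum has $c=0$, and Nesterov momentum has $c=1/\beta$. For vectors, the plain root update is $m_t/\sqrt{m_t^2+\epsilon_t^2}$. Letting $\epsilon_t\to0$ recovers Signum and exact Muon.

The *pole schedule* with target $0<r\le\gamma$ is

$$\beta=e^{-\eta r},\qquad \epsilon_t=\frac{L(w_0)}{\eta B}\,\beta^t. \tag{2}$$

For the root response, $B=K$. For the Burg response we require $r<\gamma$ and take $B=K\max\{1,\log\frac{\gamma}{\gamma-r}\}$.

## 4 Theory

We first state the rates at the pole. We then remove the explicit stabilizer and the calibration in turn, and finish with the obstructions away from the pole.

### 4.1 Acceleration at the pole

**Theorem 1 (Plain momentum).** *Use (1)–(2) with the root response and $c=0$. Fix $T\ge1$ and suppose*

$$\eta\le\frac1{600Kp},\qquad p=\lceil\log_2(30T)\rceil .$$

*For $L_{\log}$, assume also that $L(w_0)\le1/(18n)$ or that $r\le\gamma/(1+6nL(w_0))$. Then, for $1\le t\le T$,*

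$$L(w_t)\le5L(w_0)e^{-\eta rt}, \tag{3}$$

$$\operatorname{gap}(w_t)\le\gamma-r+\frac{r\|w_0\|+\log_+(10nL(w_0))}{\eta t}. \tag{4}$$

For $L_{\exp}$, take $w_0=0$, $r=\gamma$ and the largest permitted step. Then

$$\operatorname{gap}(w_T)\le\frac{600Kp\log(10n)}{T}.$$

No uniqueness, rank or complementarity condition is needed. The exponent in (3) is optimal at $r=\gamma$, since any method that starts at zero and takes steps of norm at most $\eta$ has $L_{\exp}(w_t)\ge e^{-\eta\gamma t}/n$.

For $L_{\log}$, one restart suffices from $w_0=0$. Run with $r_1=\gamma/(1+6nL(0))$ for $t_1=\lceil\log(90nL(0))/(\eta r_1)\rceil$ updates, and then restart with $r=\gamma$. After $T$ updates in total, the gap is at most $2\gamma t_1/T=\widetilde O(nK/T)$.

**Theorem 2 (Extrapolated momentum at all times).** *Use (1)–(2) on $L_{\exp}$ with the root or Burg response, $1\le c\le2$ and $\eta\le1/(5\sqrt B)$. Then (3) and (4) hold for every $t\ge1$.*

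Nesterov momentum is included. With the root response, a single run with horizon-independent constants has $\operatorname{gap}(w_t)\le5\sqrt K\log(10n)/t$.

**Proof idea.** At the pole, $M_t=-m_t/\epsilon_t$ is the undiscounted sum of all normalized negative gradients. Write $\phi=\nabla\Psi$ and $V_t=L(w_t)/(\eta\epsilon_t)$. The quantity

$$V_t+\Big[\Psi(M_t)-\eta r\sum_{s\le t}V_s\Big]$$

is a Hamiltonian. For exponential loss, weak duality makes the bracket nonnegative, so conservation of the Hamiltonian bounds $V_t$. With plain momentum, its drift per update is exponentially small in $1/(K\eta)$. With extrapolation, a shifted version is nonincreasing.

### 4.2 Removing the stabilizer and the calibration

Muon divides its momentum by the Frobenius norm and applies finitely many Newton–Schulz steps. This acts as a stabilizer that anneals with the momentum. Let $Q(X)=\frac32X-\frac12XX^\top X$.

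**Theorem 3 (Newton–Schulz Muon).** *On $L_{\exp}$, let*

$$m_t=\beta m_{t-1}+g_t,\qquad w_{t+1}=w_t-\eta\,Q^{\circ J}\Big(\frac{\beta m_t+g_t}{\|\beta m_t+g_t\|_F}\Big),$$

*with $\beta=e^{-\eta r}$ and $0<r\le\gamma$. Put $\theta=\eta\sqrt K$ and $\mu=(2/3)^J$. If $60\theta^3/r\le\mu\le\theta/(2\sqrt K)$, then for all $t$,*

$$L(w_t)\le11L(w_0)e^{-\eta(r-2K\mu)t}. \tag{5}$$

*In particular, let $w_0=0$, $\ell=\log(22n)$ and $T\ge180^2\sqrt K\ell/\gamma$. Suitable constants $\eta,\beta$ and $J=O(\log(KT))$ give*

$$\operatorname{gap}(w_T)\le181\,K^{5/8}\gamma^{-1/4}(\ell/T)^{3/4}.$$

So far, $\log(1/\beta)/\eta$ has been matched to the margin. A Polyak-type step finds the pole automatically.

**Theorem 4 (Self-calibration).** *On $L_{\exp}$, use (1) with the root response, $c=1$, $w_0=0$ and $\beta=e^{-\vartheta}$. Put $\bar L_t=\beta\bar L_{t-1}+L(w_t)$ with $\bar L_{-1}=0$, put $\mu_t=1/((t+1)\sqrt K)$, and choose*

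$$\epsilon_t=\mu_t\big(\bar L_t+L(w_t)\big),\qquad \eta_t=\frac{\vartheta\,\bar L_t}{\operatorname{tr}\big[(m_tm_t^\top+\mu_t^2\bar L_t^2I)^{1/2}\big]}.$$

*Let $G=1+\log(2\sqrt K/\gamma)$ and $\ell=\log(6nT)$. For every $0<\vartheta\le\gamma/(72\sqrt KG^2\ell)$,*

$$\operatorname{gap}(w_t)\le\frac{19\gamma G\ell}{\vartheta t}\qquad(1\le t\le T).$$

The margin now enters only through a one-sided condition on the momentum. A value of $\vartheta$ within a constant factor of its upper limit gives $\widetilde O(\sqrt K/T)$.

### 4.3 Obstructions away from the pole

**Theorem 5 (A floor for memoryless annealing).** *Let $0<\eta\le1/10$ and $\alpha=10^{-4}\eta$. Consider $L_{\exp}$ on the two rows*

$$z_\pm=\tfrac13(1,\ \pm1,\ \alpha\pm1,\ \alpha\mp1)\in\mathbb R^4 .$$

*Let $w_{t+1}=w_t-\eta g_t/(|g_t|+\epsilon_t)$ with $\epsilon_t=\epsilon_0e^{-k\eta t}(1+\eta t/s_0)^\lambda$, for any $\epsilon_0\ge0$, $k,s_0>0$ and real $\lambda$. For almost every $w_0$ with $\|w_0\|_\infty\le\eta$,*

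$$\liminf_{t\to\infty}\operatorname{gap}(w_t)\ge10^{-5}\eta .$$

The schedule may be tuned to these data, and the run need not be stable. With the same data, step and response, Theorem 2 gives a limiting gap of at most $\gamma e^{-1/(100\eta^2)}$.

For the single row $(1/2,1/2)$ and $w_0=(1,0)$, both coordinates move equally under (1). Hence $\operatorname{gap}(w_t)\ge1/(2+2\eta t)$, and the order $1/(\eta t)$ in (4) cannot be improved. Together, the two examples show that memoryless annealing with a common step $\eta\le1/10$ needs $\Omega(\delta^{-2})$ updates to settle below gap $\delta$ on all such problems. The pole schedule needs $\widetilde O(\delta^{-1})$.

Adam's stable equilibria also cannot combine high speed with a small gap.

**Proposition 6 (A speed limit for Adam).** *Consider uncorrected Adam with outside-root stabilizer $\epsilon_0e^{-\vartheta t}$, $\vartheta>0$ and $\rho_\ell=\beta_\ell e^{\ell\vartheta}<1$. Use $L_{\exp}$ with rows $z_\pm=(2,1,\pm2)/3$. Suppose the normalized recurrence has a linearly stable equilibrium whose velocity has gap $\delta\le1/12$. Then*

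$$\vartheta(1-\rho_1)\le36\delta .$$

*If $\beta_1\le\beta_2$, then $\vartheta(1-e^{-\vartheta})\le36\delta$.*

The loss exponent $\vartheta$ is thus $O(\sqrt\delta)$ in the usual memory range. Theorem 2 has a constant loss exponent and zero limiting gap.

## 5 Discussion and Limitations

The upper bounds concern deterministic full-batch updates normalized by their momentum. They do not establish acceleration for Adam itself, and Proposition 6 does not address Adam's unstable runs. Theorems 2–4 use exponential loss. Theorem 3 covers the classical cubic iteration, whereas common Muon implementations use a tuned quintic. We do not know whether its exponent $3/4$ is sharp, or whether the exact sign or polar factor can be accelerated in the worst case. No experiments are reported.

## 6 Conclusion

Below the poles and at small steps, retuning the stabilizer compensates for memory. At the momentum pole, a constant coefficient turns annealing into an undamped primal–dual method with a nearly $1/T$ margin gap. Memoryless exponential–polynomial annealing at a small fixed step cannot reproduce this behavior.

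## A Proof guide and conventions

Appendix B collects static estimates. Appendix C proves Theorem 1, Appendix D proves Theorems 2 and 3, and Appendix E proves Theorem 4. The lower bounds are in Appendix F.

Write $(Zu)_i=\langle z_i,u\rangle$ and $Z^\top\lambda=\sum_i\lambda_iz_i$, so that $\|Z^\top\lambda\|_F\le\|\lambda\|_1$. Let $u_*$ attain $\gamma$. If $\|u\|\le1$, then $\|u\|_F\le\sqrt K$. In particular, $\gamma\le\sqrt K$ and $\|\phi\|_F\le\sqrt K$. Pairing with $u_*$ gives

$$\gamma\,\mathbf 1^\top\lambda\le\|Z^\top\lambda\|_*\le\sqrt K\,\|Z^\top\lambda\|_F\qquad(\lambda\ge0). \tag{6}$$

Both losses satisfy $\|\nabla L\|_F\le L$.

## B Static estimates

Let $\sigma_j(X)$ be the singular values of $X$, and define

$$\Psi(X)=B+\sum_{j=1}^K\int_0^{\sigma_j(X)}f,\qquad \Psi_s(X)=s\Psi(X/s).$$

**Lemma 7 (The response potential).** *The function $\Psi$ is convex, its gradient $\phi$ is 1-Lipschitz in Frobenius norm, and $\Psi(X)\le\|X\|_*+B$. Moreover:*

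*(a) If $B=K$ and $f(y)\ge y/\sqrt{1+y^2}$ for $y\ge0$, then $\Psi(X)\ge\|X\|_*$ and $0\le\partial_s\Psi_s(X)\le K$.*

*(b) For the Burg response, $\Psi(X)\ge(r/\gamma)\|X\|_*$.*

*Proof.* Let $h$ be convex, differentiable and invariant under permutations and sign changes. Then $h\circ\sigma$ is convex, with gradient $U\operatorname{diag}(\nabla h(\sigma))V^\top$ at $U\operatorname{diag}(\sigma)V^\top$ (Lewis, 1995). This gives convexity and $\nabla\Psi=\phi$.

The dilation $A(X)=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ satisfies $f(A(X))=A(\phi(X))$. For symmetric matrices with orthonormal eigenpairs $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$,

$$\|f(A)-f(A')\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j')\big)^2\langle v_i,v_j'\rangle^2\le\|A-A'\|_F^2 .$$

This is the Lipschitz bound. The upper bound on $\Psi$ follows from $f\le1$.

In (a), $1+\int_0^yf\ge\sqrt{1+y^2}\ge y$. With $Y=X/s$, we have $\partial_s\Psi_s(X)=\Psi(Y)-\langle\phi(Y),Y\rangle$. This lies between $\Psi(Y)-\|Y\|_*\ge0$ and $\Psi(0)=K$. For (b), apply $\log(1+y)\le\varepsilon y+\log(1/\varepsilon)$ with $\varepsilon=1-r/\gamma$. □

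**Lemma 8 (Complex neighborhoods).** *For real $w,X$, the loss and the root response extend holomorphically to complex perturbations with $\|\zeta\|_F\le1/2$, and*

$$|L(w+\zeta)|\le2L(w),\qquad \|\phi(X+\zeta)-\phi(X)\|_F\le3\|\zeta\|_F .$$

*The potential $\Psi$ extends as a primitive of $\phi$.*

*Proof.* Each exponential is multiplied by a number of modulus at most $e^{1/2}$ and argument in $[-1/2,1/2]$. This settles $L_{\exp}$. A group sum $x_0>0$ becomes a number $x$ in the same sector with $|x|\le e^{1/2}x_0$. Integrating along the ray to $x$ gives

$$|\log(1+x)|\le\frac{\log(1+|x|)}{\cos(1/2)}\le2\log(1+x_0).$$

For the response, put $\omega=\sqrt{1+s^2}$ and use

$$\frac{y}{\sqrt{1+y^2}}=\frac1\pi\int_0^\infty\Big(\frac1{y+i\omega}+\frac1{y-i\omega}\Big)ds .$$

Insert $A(X)+A(\zeta)$ and take the upper right block. The unperturbed resolvents have norm at most $1/\omega$, and the perturbed ones at most $2/\omega$. The resolvent identity bounds the change in the integral by $2\|A(\zeta)\|_F\le3\|\zeta\|_F$. The Jacobian of the extension is symmetric by the identity theorem, so it has a primitive on the ball. □

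**Lemma 9 (From loss to margin).** *If $r>0$, $L(w_t)\le CL(w_0)e^{-\eta rt}$ and $\|w_t-w_0\|\le\eta t$, then*

$$\operatorname{gap}(w_t)\le\gamma-r+\frac{r\|w_0\|+\ell}{\eta t},\qquad \ell=\log_+(2CnL(w_0)).$$

*Proof.* The claim is trivial if $\eta rt\le\ell$. Otherwise $nL(w_t)\le1/2$. For either loss, $e^{-\langle z_i,w_t\rangle}\le2nL(w_t)$ follows. Every margin is therefore at least $\eta rt-\ell$. Divide by $\|w_t\|\le\eta t+\|w_0\|$. □

## C Plain momentum at the pole

**1. The normalized map.** Put

$$V(w,S)=Ke^{rS}L(w)/L(w_0),\qquad S_t=\eta t,\qquad M_t=-m_t/\epsilon_t .$$

By (1)–(2), the state $y_t=(w_t,S_t,M_t)$ obeys $y_{t+1}=F_\eta(y_t)$, where $F_h$ is given by

$$w'=w+h\phi(M),\qquad S'=S+h,\qquad M'=M-h\nabla_wV(w',S').$$

The map is explicitly invertible, so we extend $y_t$ to negative $t$. Write $H=V+\Psi$, $a_t=\nabla_wV(w_t,S_t)$ and $u_t=\phi(M_t)$. Then $V_0=K$, and $M_N=-\eta\sum_{t=0}^Na_t$ for $N\ge0$. At every integer time,

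$$\|a_t\|_F\le V_t,\qquad |\log(V_{t+1}/V_t)|\le2\eta\sqrt K. \tag{7}$$

Fix $1\le N\le T$ and assume $V_t\le6K$ for $0\le t\le N$. This holds for $N=1$. We will show that $V_N\le5K$. Equation (7) then gives $V_{N+1}\le6K$ and closes the induction.

**2. A high-order difference.** Define

$$\mathcal Dx_t=\sum_{k=1}^p\alpha_k(x_{t+k}-x_{t-k}),\qquad \alpha_k=\frac{(-1)^{k+1}(p!)^2}{k\,(p-k)!\,(p+k)!}.$$

These weights come from differentiating the Lagrange interpolant on $-p,\dots,p$. Thus $\sum_k\alpha_k(P(k)-P(-k))=P'(0)$ whenever $\deg P\le2p$. In particular, $\sum_k2k\alpha_k=1$. Also,

$$k|\alpha_k|=\prod_{j=1}^k\Big(1-\frac k{p+j}\Big)\le e^{-k^2/(2p)},\qquad\text{so}\qquad \sum_k|\alpha_k|\le p,\quad \sum_kk^2|\alpha_k|\le2p. \tag{8}$$

**3. An almost exact chain rule.** We claim that, for $1\le t\le N$,

$$\big|\mathcal DH_t-\langle\nabla H(y_t),\mathcal Dy_t\rangle\big|\le13K\,2^{-p}. \tag{9}$$

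Let $\Omega$ be the complex set on which $\|w-w_t\|_F$, $r|S-S_t|$ and $\|M-M_t\|_F$ are all at most $1/4$. Lemma 8 and Cauchy's estimate give, on $\Omega$,

$$|V|\le16K,\qquad\|\nabla_wV\|_F\le64K,\qquad\|\phi\|_F\le2K.$$

Take a complex step with $|h|\le h_1=1/(300Kp)$. One application of $F_h^{\pm1}$ changes each of the three distances by at most $64/(300p)$. Hence $Y_k(h)=F_h^k(y_t)$ stays in $\Omega$ for $|k|\le p$ and is holomorphic in $h$. The remainder

$$R_k(h)=H(Y_k(h))-H(y_t)-\langle\nabla H(y_t),Y_k(h)-y_t\rangle$$

has modulus at most $26K$. Indeed, $V$ contributes at most $16K+6K+3K$, and $\Psi$ contributes at most $3/32$.

Expand $Y_k(h)=y_t+\sum_{j\ge1}P_j(k)h^j$. Write $F_h(y)=y+hF^{(1)}(y,h)$ with $F^{(1)}$ holomorphic. Comparing coefficients expresses $P_j(k+1)-P_j(k)$ as a fixed sum of multilinear terms in $P_{j_1}(k),P_{j_2}(k),\dots$, with $j_1+j_2+\cdots\le j-1$. By induction, $P_j$ is a polynomial in the integer $k$, of degree at most $j$, and $P_j(0)=0$.

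Every Taylor term of $R_k$ contains at least two factors $P_{j_i}(k)$. Its coefficient of $h^j$ is therefore a polynomial of degree at most $j$ that is divisible by $k^2$. It follows that

$$\sum_{k=1}^p\alpha_k\big(R_k(h)-R_{-k}(h)\big)$$

vanishes to order at least $2p+1$ at $h=0$. By (8), it is bounded by $52Kp$ on $|h|\le h_1$. Since $\eta\le h_1/2$, the Schwarz lemma bounds it at $h=\eta$ by $52Kp\,2^{-2p-1}\le13K2^{-p}$. This is (9).

**4. Telescoping.** The updates give

$$w_{t+k}-w_{t-k}=\eta\sum_{j=-k}^{k-1}u_{t+j},\qquad M_{t+k}-M_{t-k}=-\eta\sum_{j=-k}^{k-1}a_{t-j},\qquad\mathcal DS_t=\eta .$$

Therefore

$$\langle\nabla H(y_t),\mathcal Dy_t\rangle=\eta rV_t+\eta\sum_{k=1}^p\alpha_k\sum_{j=-k}^{k-1}\big(\langle a_t,u_{t+j}\rangle-\langle a_{t-j},u_t\rangle\big). \tag{10}$$

By (7), $V_s\le7K$ for $-p\le s\le N+p$. Sum (10) over $1\le t\le N$. For each $j$, at most $2|j|$ inner products survive, each of size at most $7K^{3/2}$. Since $\sum_{j=-k}^{k-1}|j|=k^2$, the double sum contributes at most $28p\eta K^{3/2}$ in absolute value.

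On the other side,

$$\sum_{t=1}^N\mathcal DH_t=\sum_{k=1}^p\alpha_k\sum_{j=1-k}^k(H_{N+j}-H_j).$$

On $[-p,N+p]$, consecutive values of $V$ differ by at most $14\eta K^{3/2}$, and those of $\Psi$ by at most $7\eta K^{3/2}$. By (8), this sum is within $84p\eta K^{3/2}$ of $H_N-H_0$. Combining these bounds with (9),

$$\Big|H_N-H_0-\eta r\sum_{t=1}^NV_t\Big|\le112p\eta K^{3/2}+13KT2^{-p}\le K. \tag{11}$$

**5. Weak duality.** We have $H_0\le2K+\eta K^{3/2}\le3K$. Lemma 7 gives

$$\Psi(M_N)\ge\langle u_*,M_N\rangle\ge\eta\sum_{t=1}^N\langle u_*,-a_t\rangle .$$

Hence (11) yields

$$V_N\le4K+\eta\sum_{t=1}^N\big(rV_t-\langle u_*,-a_t\rangle\big). \tag{12}$$

For $L_{\exp}$, every summand is nonpositive.

For $L_{\log}$, let $\ell_j$ be the group losses at $w_t$. They satisfy $\ell_j\le nL(w_t)\le6nL(w_0)e^{-\eta rt}$, and

$$\langle u_*,-\nabla L(w_t)\rangle\ge\frac\gamma n\sum_j(1-e^{-\ell_j}).$$

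If $r\le\gamma/(1+6nL(w_0))$, then $1-e^{-\ell}\ge\ell/(1+\ell)$ again makes every summand nonpositive. If $L(w_0)\le1/(18n)$, then $1-e^{-\ell}\ge\ell(1-\ell/2)$ bounds the summand by $rKe^{-\eta rt}$. The last term of (12) is then at most $K$.

In every case $V_N\le5K$. This proves (3), and Lemma 9 gives (4). □

## D Extrapolated momentum and Newton–Schulz Muon

### D.1 A one-step energy inequality

For $L_{\exp}$, put $\vartheta=\log(1/\beta)$ and define

$$\xi_{i,t}=\frac{\beta^{-t}}ne^{-\langle z_i,w_t\rangle},\quad U_t=\mathbf 1^\top\xi_t,\quad\Lambda_t=\sum_{j\le t}\xi_j,\quad A_t=\mathbf 1^\top\Lambda_t,\quad s_t=\beta^{-t}\epsilon_t .$$

Thus $U_t=\beta^{-t}L(w_t)$. The update direction is $u_t=\nabla\Psi_{s_t}(Z^\top(\Lambda_t+c\xi_t))$, and

$$\log\xi_{t+1}-\log\xi_t=\vartheta\mathbf 1-\eta Zu_t. \tag{13}$$

Let $\Delta_t=\xi_{t+1}-\xi_t$ and $\bar U_t=\max\{U_t,U_{t+1}\}$. Along the segment from $\xi_t$ to $\xi_{t+1}$, the second derivative of $\sum_i\xi_i\log\xi_i$ is at least $\|\Delta_t\|_1^2/\bar U_t$ by Cauchy–Schwarz. Taylor's formula and (13) give

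$$\langle\xi_{t+1},\eta Zu_t-\vartheta\mathbf 1\rangle\le U_t-U_{t+1}-\frac{\|\Delta_t\|_1^2}{2\bar U_t}. \tag{14}$$

Equations (13)–(14) also hold with a varying step.

**Lemma 10 (Energy increment).** *Let $\vartheta=\eta r$, $r\le\gamma$ and $1\le c\le2$. Assume case (a) of Lemma 7, or case (b) with $s_t$ constant. Put*

$$\Lambda_t'=\Lambda_t+(c-1)\xi_t,\qquad E_t=U_t+\eta\big[\Psi_{s_t}(Z^\top\Lambda_t')-r\mathbf 1^\top\Lambda_t'\big].$$

*Then $U_t\le E_t$ and*

$$E_{t+1}\le E_t+\eta K|s_{t+1}-s_t|+\begin{cases}0,&4\eta\bar U_t\le s_t,\\ 4\eta\sqrt K\|\Delta_t\|_1,&\text{otherwise.}\end{cases}$$

*Proof.* The bracket is nonnegative by (6) and Lemma 7. Note that

$$\Lambda'_{t+1}-\Lambda'_t=\xi_{t+1}+(c-1)\Delta_t,\qquad\Lambda'_{t+1}-(\Lambda_t+c\xi_t)=c\Delta_t .$$

Take the tangent plane of $\Psi_{s_t}$ at $Z^\top(\Lambda_t+c\xi_t)$. It lies below the function at $Z^\top\Lambda_t'$. Smoothness and $\|\phi\|_F\le\sqrt K$ bound its error at $Z^\top\Lambda'_{t+1}$ by

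$$D_t=\min\big\{2\|\Delta_t\|_1^2/s_t,\ 4\sqrt K\|\Delta_t\|_1\big\}.$$

With $s_t$ frozen, $\eta$ times the bracket therefore increases by at most

$$\langle\xi_{t+1}+(c-1)\Delta_t,\ \eta Zu_t-\vartheta\mathbf 1\rangle+\eta D_t .$$

The term containing $c-1$ is nonpositive by (13) and monotonicity of the logarithm. Apply (14) to the other term. Its quadratic part absorbs $\eta D_t$ when $4\eta\bar U_t\le s_t$. Finally, replacing $s_t$ by $s_{t+1}$ costs at most $\eta K|s_{t+1}-s_t|$. □

### D.2 Proof of Theorem 2

Here $s_t=s=U_0/(\eta B)$ and $\eta\sqrt K\le1/5$. Thus

$$E_0\le U_0+\eta(sB+2\sqrt KU_0)\le2.4U_0 .$$

Suppose $E_t\le2.4U_0$. By (13), $\bar U_t\le e^{2/5}U_t\le3.6U_0$. Then $4\eta\bar U_t\le14.4\eta^2Bs\le s$, so $E_{t+1}\le E_t$. Induction gives (3) for all $t$, and Lemma 9 gives (4). □

### D.3 Proof of Theorem 3

**1. The Newton–Schulz response.** The polynomial $q(x)=x(3-x^2)/2$ maps $[0,1]$ increasingly onto itself, with slope at most $3/2$. Hence $f(y)=q^{\circ J}(\min\{\mu y,1\})$, extended oddly from $y\ge0$, is a response. For $\tau(x)=x/\sqrt{1-x^2}$ and $0<x<1$,

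$$\frac{\tau(q(x))}{\tau(x)}=\frac{3-x^2}{\sqrt{(1-x^2)(4-x^2)}}\ge\frac32 .$$

Iterating gives $\tau(f(y))\ge y$, so Lemma 7(a) applies. The Muon update is (1) with this response, $c=1/\beta$ and

$$s_t=\mu\|Z^\top(\Lambda_t+c\xi_t)\|_F\ge\mu\gamma A_t/\sqrt K, \tag{15}$$

where the inequality is (6).

**2. A crude bound.** The hypotheses imply $\theta\le1/10$, $c\le2$ and $\nu:=2\eta K\mu\le\theta^2$. By (13),

$$\|\Delta_t\|_1\le\tfrac94\theta U_t,\qquad\bar U_t\le\tfrac54U_t,\qquad|s_{t+1}-s_t|\le\mu\|\xi_{t+1}+c\Delta_t\|_1\le2\mu U_t .$$

Also $s_0\le3\mu U_0$, so $E_0\le2U_0$. At every step, Lemma 10 gives $E_{t+1}\le E_t+(\nu+9\theta^2)U_t$. Therefore

$$U_t\le2U_0+10\theta^2A_t. \tag{16}$$

**3. The crude bound forces stability.** If $\theta^2A_t\ge U_0$, then (15)–(16) yield

$$4\eta\bar U_t\le5\eta U_t\le60\theta^3A_t/\sqrt K\le s_t .$$

The term $9\theta^2U_t$ is absent at these times. The remaining times form an initial segment, on which this term sums to at most $9U_0$. Hence

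$$U_t\le11U_0+\nu\sum_{j<t}U_j ,$$

which gives $U_t\le11U_0e^{\nu t}$. This is (5).

For the last assertion, take $r=\gamma$ and $\theta=(\gamma\ell/(\sqrt KT))^{1/4}$. Choose $J$ with $60\theta^3/\gamma\le\mu\le90\theta^3/\gamma$. The lower bound on $T$ ensures $90\theta^3/\gamma\le\theta/(2\sqrt K)$. Lemma 9 bounds the gap by $2K\mu+\sqrt K\ell/(\theta T)$, a bound that is trivial when $2K\mu\ge\gamma$. Substitution finishes the proof. □

## E Self-calibration

Retain the notation of Appendix D.1. Put

$$\lambda_t=\frac{\Lambda_t}{A_t},\qquad\hat\lambda_t=\frac{\Lambda_t+\xi_t}{A_t+U_t},\qquad a_t=\frac{U_t}{A_t},\qquad r_t=\Psi_{\mu_t}(Z^\top\lambda_t)\in[\gamma,2\sqrt K].$$

The rule in Theorem 4 is $\eta_t=\vartheta/r_t$ and $u_t=\nabla\Psi_{\mu_t}(Z^\top\hat\lambda_t)$. Let $\theta=\vartheta\sqrt K/\gamma\le1/(72G^2\ell)$, so that $\eta_t\sqrt K\le\theta$. Equation (13) gives $U_{t+1}\le2U_t$, and hence $a_{t+1}\le\min\{2a_t,2/3\}$. Define

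$$W_t=a_t+\vartheta\log(r_t/\gamma)\ge a_t .$$

**1. Dissipation.** We have $\lambda_{t+1}=(1-a_{t+1})\lambda_t+\xi_{t+1}/A_{t+1}$ and $\|\lambda_{t+1}-\hat\lambda_t\|_1\le2\|\Delta_t\|_1/A_{t+1}$. The tangent plane of $\Psi_{\mu_t}$ at $Z^\top\hat\lambda_t$ is at most $r_t$ at $Z^\top\lambda_t$, and at most $\mu_tK$ at zero. Since $\mu_{t+1}\le\mu_t$,

$$r_{t+1}\le(1-a_{t+1})r_t+a_{t+1}\mu_tK+\frac{\langle\xi_{t+1},Zu_t\rangle}{A_{t+1}}+\frac{2\|\Delta_t\|_1^2}{\mu_tA_{t+1}^2}.$$

Use $\vartheta\log(r_{t+1}/r_t)\le\eta_t(r_{t+1}-r_t)$, inequality (14), and $U_t/A_{t+1}=a_t(1-a_{t+1})$. They give

$$W_{t+1}\le W_t-a_ta_{t+1}+\frac{\theta a_{t+1}}{t+1}+\frac{\|\Delta_t\|_1^2}{A_{t+1}}\Big(\frac{2\theta(t+1)}{A_{t+1}}-\frac1{4U_t}\Big). \tag{17}$$

The last term is nonpositive whenever $(t+1)W_t\le9G^2\ell$.

Assume this inequality for $t<N$, where $0\le N\le T$. Put $\Sigma=\sum_{t=1}^Na_t$. Multiply (17) by $t+1$, use $a_t\ge a_{t+1}/2$, and sum:

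$$(N+1)W_N+\frac12\sum_{t=1}^Nta_t^2\le\sum_{t=0}^NW_t+\theta\Sigma. \tag{18}$$

**2. The margin bounds the accumulated mistuning.** Since $nL(w)\ge e^{-\gamma\|w\|}$ and $A_0=1$,

$$\sum_{t=0}^N(\vartheta-\gamma\eta_t)\le\log(nU_{N+1})\le\log(2nA_N),\qquad\log A_N=-\sum_{t=1}^N\log(1-a_t)\le2\Sigma .$$

For $x\ge1$ we have $\log x\le(1+\log x)(1-1/x)$. Hence $\vartheta\log(r_t/\gamma)\le G(\vartheta-\gamma\eta_t)$, and the right side of (18) is at most $G\ell+4G\Sigma$.

Cauchy–Schwarz gives $\Sigma^2\le\ell\sum_{t=1}^Nta_t^2$. Therefore

$$(N+1)W_N+\frac{\Sigma^2}{2\ell}\le G\ell+4G\Sigma .$$

This implies $(N+1)W_N\le9G^2\ell$, which closes the induction. It also implies $\Sigma\le9G\ell$.

Every margin of $w_N$ is thus at least $\vartheta N-\log(nA_N)\ge\vartheta N-19G\ell$. Since $\|w_N\|\le\vartheta N/\gamma$, Theorem 4 follows. □

## F Obstructions

### F.1 Proof of Theorem 5

Superscripts denote coordinates. Put

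$$X=\tfrac13\big(w^1+\alpha(w^3+w^4)\big),\qquad y=\tfrac13(w^2+w^3-w^4),\qquad\tau=\tanh|y| .$$

Then $\langle z_\pm,w\rangle=X\pm y$, $L=e^{-X}\cosh y$ and $\gamma=(1+2\alpha)/3$. Let $\varepsilon_t=3\epsilon_t/L(w_t)$ and $\chi_t(x)=x/(|x|+\varepsilon_t)$. One update increases $w^1$ by $\eta\chi_t(1)$, and increases $w^3+w^4$ by $2\eta\varrho_t\chi_t(1)$, where

$$\varrho_t=\frac{\chi_t(\alpha+\tau_t)+\chi_t(\alpha-\tau_t)}{2\chi_t(1)} .$$

The amplitude $Y_t=|y_t|$ obeys

$$Y_{t+1}=|Y_t-\eta G_t|,\qquad G_t=\tfrac13\big[\chi_t(\tau_t)+\chi_t(\tau_t-\alpha)+\chi_t(\tau_t+\alpha)\big]\in\big[\tfrac13\chi_t(\tau_t),1\big].$$

Since $Y_0\le\eta$, we always have $Y_t\le\eta$, $0.99Y_t\le\tau_t\le Y_t$ and $0\le\varrho_t\le1$.

Each update map is analytic on the slabs cut out by $\tanh y\in\{0,\pm\alpha\}$, and its Jacobian tends to the identity as $X\to\infty$. It therefore pulls null sets back to null sets. We discard the null set of initializations whose orbits meet these hyperplanes.

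**1. Reduction to quiet times.** If $\tau_t\ge\alpha$, then $\varrho_t\le1/2$. If $\tau_t<\alpha\le\varepsilon_t$, concavity gives $\varrho_t\le\chi_t(\alpha)/\chi_t(1)\le(1+\alpha)/2$. Call the remaining times, at which $\tau_t,\varepsilon_t<\alpha$, *quiet*.

The quantity $\tilde\varepsilon_t=3\epsilon_te^{X_t}$ lies in $[\varepsilon_t,1.01\varepsilon_t]$. For $\epsilon_0>0$,

$$\log\frac{\tilde\varepsilon_{t+1}}{\tilde\varepsilon_t}=\frac\eta3\Big(\frac{1+2\alpha\varrho_t}{1+\varepsilon_t}-3k\Big)+o(1).$$

Suppose $3k\le1-3\alpha$. At late times, $\tilde\varepsilon_t$ grows geometrically while $\varepsilon_t\le2\alpha$, and it never falls by more than 4% in one step. Eventually $\varepsilon_t\ge\alpha$, and no time is quiet.

Suppose instead that $3k>1-3\alpha$. At late times, $\tilde\varepsilon_t$ falls geometrically while $\varepsilon_t\ge6\alpha$, and it never grows by more than 4% in one step. Eventually

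$$\varepsilon_t\le7\alpha,\qquad\varepsilon_{t+1}\le1.1\varepsilon_t. \tag{19}$$

These inequalities also hold when $\epsilon_0=0$.

**2. Persistent oscillation under (19).** There are three cases.

*(i) $0<Y_t<\varepsilon_t$.* Then $\eta G_t\ge0.99\eta Y_t/(42\alpha)$, so $Y_{t+1}\ge2Y_t$.

*(ii) $\varepsilon_t\le Y_t\le0.9\eta$.* We have $G_t\ge0.16$. If also $Y_t\ge0.1\eta$, then $1-G_t\le\varepsilon_t/(\tau_t-\alpha)\le0.01$. In either event, $Y_{t+1}\ge\eta/20$.

*(iii) $Y_t>0.9\eta$.* We must have $Y_{t-1}<0.1\eta$, since otherwise $G_{t-1}\ge0.99$ and $Y_t\le0.9\eta$. Thus $Y_t=\eta G_{t-1}-Y_{t-1}$, and

$$\eta-Y_t\ge\eta\big(1-\chi_{t-1}(0.1\eta+\alpha)\big)\ge9\varepsilon_{t-1}.$$

Also $\eta(1-G_t)\le1.2\varepsilon_t$. Hence $Y_{t+1}\ge9\varepsilon_{t-1}-1.2\varepsilon_t\ge\varepsilon_{t+1}$.

By (i), $Y_t\ge\varepsilon_t$ holds at some late time. By (ii) and (iii), it persists. Case (ii) then rules out consecutive quiet times.

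**3. The limiting gap.** We have $w_t^1\to\infty$. Otherwise $X_t$ would converge, which forces $\varepsilon_t\to0$ and $\chi_t(1)\to1$, a contradiction.

Either there are finitely many quiet times, or eventually they are nonconsecutive and $\chi_t(1)\ge0.999$. In both cases the $\chi_t(1)$-weighted average of $\varrho_t$ has upper limit at most $4/5$. The normalized margin is at most $X_t/w_t^1$, whose upper limit is at most $(1+8\alpha/5)/3$. The lower limit of the gap is therefore at least $2\alpha/15\ge10^{-5}\eta$. □

### F.2 Proof of Proposition 6

Following Anonymous (2027), let $A_\ell=(1-\beta_\ell)/(1-\rho_\ell)$. For Adam's moments $m_t,v_t$, put

$$q_t=-\frac{\sqrt{A_2}\,g_t}{\epsilon_t},\qquad\tilde m_t=-\frac{\sqrt{A_2}\,m_t}{A_1\epsilon_t},\qquad\tilde v_t=\frac{v_t}{\epsilon_t^2},\qquad\tilde\eta=\frac{\eta A_1}{\sqrt{A_2}} .$$

Then $\tilde m$ and $\tilde v$ are exponential averages of $q$ and $q^2$ with factors $\rho_1$ and $\rho_2$. The update is $\tilde\eta\tilde m/(1+\sqrt{\tilde v})$. The recurrence is autonomous in $(x,w^3,\tilde m,\tilde v)$, where $x=\sqrt{A_2}L/\epsilon$.

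At an equilibrium, $w^3=0$ and the velocity is $\tilde\eta u$, with

$$u=\Big(\frac{2x}{3+2x},\ \frac x{3+x},\ 0\Big),\qquad\vartheta=\tilde\eta\langle z_\pm,u\rangle\le\tilde\eta .$$

Here $\gamma=1$ and $\delta=\operatorname{gap}(u)=1/(6+2x)$, so $x\ge1/(4\delta)$.

To first order, $(w^3,\tilde m^3)$ evolves independently of the other variables, with $q^3=-\frac49xw^3$. Its characteristic polynomial is

$$\zeta^2-\big(1+\rho_1-\tfrac49x\tilde\eta(1-\rho_1)\big)\zeta+\rho_1 .$$

This has a root below $-1$ unless $\frac49x\tilde\eta(1-\rho_1)\le2(1+\rho_1)$. Linear stability therefore gives $\vartheta(1-\rho_1)\le9/x\le36\delta$. If $\beta_1\le\beta_2$, then $\rho_1\le\rho_2e^{-\vartheta}<e^{-\vartheta}$, which gives the second bound. □
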